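# The price of consequentialism in decision making under vacuous belief

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with vacuous belief ranks the plans of a finite decision tree, with outcomes in $[0,1]$, by a continuous monotone certainty equivalent $\gamma$ of their worst and best outcomes. Giang showed that $\gamma$ can be folded back only if it is a median. This paper determines what every other $\gamma$ must lose. Over all rules whose choice at a node depends only on the remaining subtree, the least worst-case loss against the optimal plan is
$$\max_{s\le t}\ \min_{s\le a\le t}\ [\gamma(a,t)-\gamma(s,a)].$$
Folding back a single number, with a possibly discontinuous operator, comes arbitrarily close to this bound. For Hurwicz's criterion, no such rule has a better guarantee than the better of maximin and maximax. For that criterion the exact loss is also found when the horizon is bounded, when the nodes share a random seed, and when the agent can commit to one of $K$ rules.

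## 1 INTRODUCTION

Economists have a well-developed account of a single choice under ignorance. Under the axioms of Arrow and Hurwicz [1], or those of Nehring and Puppe [13], an act is judged by its worst and best outcomes. The familiar example is Hurwicz's criterion, which gives weight $\alpha$ to the worst outcome and weight $\beta=1-\alpha$ to the best.

An artificial agent usually makes a sequence of choices, and it usually finds them by folding back a decision tree. Giang [6] asked which Nehring-Puppe preferences permit this. His answer is a one-parameter family: the value of an act must be the median of its worst outcome, its best outcome and a fixed anchor. Hurwicz's criterion with $0<\alpha<1$ is excluded.

That theorem concerns exact evaluation by a recursion that passes one number upward. A designer may hope to do well by asking for less and computing more. She may accept a nearly optimal plan. She may also let the agent inspect the whole remaining tree, keep all its undominated plans, and toss coins. Such an agent is still *consequentialist*, in the sense that its choice does not depend on branches that have been ruled out. How much does this freedom buy?

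In this paper, I show that it buys nothing in the worst case over finite trees, when a random plan is scored by the expected value of the criterion. The main tool is an ordinal result (theorem 1): any collection of consequentialist rules can be forced, on common trees, to do no better than simple threshold rules. It yields the exact loss for every continuous monotone criterion (theorem 2). This loss is within a factor of two of the distance from the criterion to Giang's family.

For Hurwicz's criterion, with outcomes in $[0,1]$ and $q=\alpha/\beta$, I also determine the exact value of three resources that do help.

| Setting | Least worst-case loss | At $\alpha=\frac12$ |
|---|---|---|
| Arbitrary finite trees | $\min(\alpha,\beta)$ | $\frac12$ |
| At most $d$ successive decisions | $\beta\left(1-\frac1{1+q+\dots+q^d}\right)$ | $\frac d{2d+2}$ |
| A shared random seed | $\alpha\beta$ if $\alpha\ge\frac12$; see (10) otherwise | $\frac14$ |
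| Commitment to one of $K$ rules | $\left(\frac{K-1}\alpha+\frac1{\min(\alpha,\beta)}\right)^{-1}$ | $\frac1{2K}$ |

## 2 REPRESENTATION OF SEQUENTIAL DECISIONS

**Definition 1** *A* tree *is a leaf carrying an outcome $x\in[0,1]$, a nature node $\mathsf N(T_1,\dots,T_k)$, or a decision node $\mathsf D(T_1,\dots,T_k)$, where the children $T_i$ are trees. All trees are finite. The* height *of a tree is the largest number of decision nodes on a path from the root.*

Each nature node has its own variable, whose values are its branches. Belief about these variables is vacuous. A *plan* picks a child at every decision node. It defines an act whose outcomes are those of the leaves to which nature can then lead. The *range* of the plan is the pair formed by its least and greatest outcomes.

A tree *secures* $m$ if some plan has least outcome at least $m$. It *offers* $(m,M)$ if some plan has least outcome at least $m$ and greatest outcome at least $M$.

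**Definition 2** *An* operator *is a function $\mathcal E(x,y)$ on $0\le x\le y\le1$ that is nondecreasing in both arguments and satisfies $\mathcal E(x,x)=x$. For a finite nonempty set, write $\mathcal E(A)=\mathcal E(\min A,\max A)$. The operator is* sequentially consistent *if, for all such sets,*
$$\mathcal E(A_1\cup\dots\cup A_k)=\mathcal E(\{\mathcal E(A_1),\dots,\mathcal E(A_k)\}).\tag{1}$$
*A* criterion *is a continuous operator.*

Note that $x\le\mathcal E(x,y)\le y$. Criteria are the certainty equivalents that Giang obtains from complete Nehring-Puppe preferences. His theorem [6, theorem 3] says that a criterion is sequentially consistent iff, for some $a\in[0,1]$, it equals
$$\mathrm{med}_a(x,y)=\max(x,\min(a,y)).$$

The agent's preference is a criterion $\gamma$, which need not satisfy (1). For a plan $\pi$, I write $\gamma(\pi)$ for the value of $\gamma$ at its range.

**Definition 3** *A (consequentialist)* rule *$\sigma$ assigns to every tree with a decision node at its root a lottery on the children of that root. Running $\sigma$ on $T$ produces a plan $\pi_\sigma$ by an independent draw from $\sigma(S)$ at each decision node, where $S$ is the subtree rooted there. The* loss *of $\sigma$ on $T$ and the* price *of $\gamma$ are*
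$$\ell(\sigma,T)=\max_\pi\gamma(\pi)-\mathbb E\,\gamma(\pi_\sigma),\qquad P(\gamma)=\inf_\sigma\sup_T\ell(\sigma,T).$$

A rule need not be continuous, computable or derived from a preference. The only restriction is that it does not see the tree outside $S$.

For example, take $\gamma(x,y)=(x+y)/2$ and $S=\mathsf D(\frac12,\mathsf N(0,1))$. The gamble is the better choice in $\mathsf N(S,0)$, and the sure outcome is the better choice in $\mathsf N(S,1)$. A deterministic rule loses $\frac14$ on one of these trees.

*Folding back* with an operator $\mathcal E$ is a deterministic rule. A nature node is valued by applying $\mathcal E$ to the values of its children. A decision node takes the first child of greatest value. If $\mathcal E$ satisfies (1), induction on the tree shows that the resulting plan maximizes $\mathcal E$ over all plans.

Say that $\sigma$ *selects* a child if it gives that child positive probability. It *reaches* a leaf if it selects every decision branch on the way. Let $X(T)$ and $Y(T)$ be the least and greatest outcomes reached in $T$. At a nature node, they are the minimum of $X$ and the maximum of $Y$ over all children. At a decision node, the same holds over the selected children. For a deterministic rule, $(X,Y)$ is the range of its plan.

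**Lemma 1** *Suppose $T$ offers $(m,M)$, and let $T^r=\mathsf N(T,\dots,T)$ have $r$ children. For any rule,*
$$\liminf_{r\to\infty}\ell(\sigma,T^r)\ge\gamma(m,M)-\gamma(X(T),Y(T)).$$

**Proof:** The tree $T^r$ offers $(m,M)$. In each copy of $T$, only reached leaves can be outcomes of $\pi_\sigma$, and each of them is an outcome with positive probability. The copies are independent. Hence the range of $\pi_\sigma$ is $(X(T),Y(T))$ with probability tending to one. ∎

Replication does not change the height, so lemma 1 also applies when the height is bounded.

## 3 THRESHOLD BEHAVIOR OF CONSEQUENTIALIST RULES

Consider outcomes in an interval $[s,t]$ and a finite set of *thresholds* $\Theta\subseteq[s,t]$ containing $s$. Let $x^-$ be the greatest threshold not exceeding $x$. Let $x^+$ be the least threshold strictly above $x$, or $t$ if there is none.

The *threshold rule* $\tau_\Theta$ is defined recursively. At a decision node it takes the first child that maximizes $(X^-,Y)$ lexicographically.

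**Lemma 2** *If a tree with outcomes in $[s,t]$ has a plan with range $(m,M)$, then $\tau_\Theta$ achieves*
$$X\ge m^-,\qquad Y\ge\min(M,m^+).$$

**Proof:** Use induction on the tree. The claim is clear at a leaf. At a nature node, every subplan has least outcome at least $m$, and one has greatest outcome $M$. The claim follows because $x^-$ and $x^+$ are nondecreasing.

At a decision node, suppose the plan takes $S$ and the rule takes $S'$. Then $X(S')^-\ge X(S)^-\ge m^-$. If $X(S')^->m^-$, then $Y(S')\ge X(S')\ge m^+$. Otherwise the two children tie in the first coordinate, so $Y(S')\ge Y(S)\ge\min(M,m^+)$. ∎

The next theorem shows that these are the only guarantees available. It is stated for many rules at once. A *seeded rule* is a family $(\sigma_\omega)$ of rules indexed by a probability space, with $\sigma_\omega(S)$ measurable in $\omega$ for every $S$. One seed $\omega$ is drawn and used throughout the tree. An ordinary rule is the case of a constant seed.

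**Theorem 1** *Let $(\sigma_\omega)$ be a seeded rule, $C=\{c_0<\dots<c_n\}\subset[0,1]$ and $\varepsilon>0$. There are trees $U_0,\dots,U_n$ with outcomes in $C$, not depending on $\omega$, and a random set of thresholds $\Theta_\omega\subseteq C$ containing $c_0$, with the following properties. Each $U_j$ offers $(c_j,c_n)$. With probability at least $1-\varepsilon$, the rule $\sigma_\omega$ satisfies*
$$X(U_j)\le c_j^-\quad\text{and}\quad Y(U_j)\le c_j^+\quad\text{for all }j,\tag{2}$$
*where the rounding refers to $\Theta_\omega$ and the interval $[c_0,c_n]$.*

**Proof:** I first construct a tree that minimizes $X$ for almost all seeds at once. Let $\mathcal F$ be a class of trees with outcomes in $C$ that is closed under $\mathsf N$. Suppose it contains the leaf $c$ and a tree offering $(c,c_n)$. The class is countable. List its members that secure $c$ as $S_1,S_2,\dots$, starting with those two.

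For each seed, $X(\mathsf N(S_1,\dots,S_r))$ is nonincreasing in $r$ and lies in the finite set $C$. It therefore eventually equals $\min_iX(S_i)$. So for a large enough $r$, the tree $W(\mathcal F,c)=\mathsf N(S_1,\dots,S_r)$ satisfies
$$X(W(\mathcal F,c))\le X(S)\quad\text{for every }S\in\mathcal F\text{ that secures }c\tag{3}$$
with probability at least $1-\varepsilon/(2n+1)$. This tree belongs to $\mathcal F$, offers $(c,c_n)$ and has $X\le c$.

Now work downward through $C$. Let $\mathcal F_n$ consist of all trees with outcomes in $C$, and put $U_n=W(\mathcal F_n,c_n)$. For $j=n-1,\dots,0$, define in turn:

- $V_j=W(\mathcal F_{j+1},c_j)$;
- $T_j=\mathsf D(V_j,c_{j+1})$;
- $\mathcal F_j$, the class generated by $\mathsf N$ and $\mathsf D$ from $T_j$ and the leaves $c_0,\dots,c_j$;
- $U_j=W(\mathcal F_j,c_j)$.

These uses of $W$ are legitimate, since $U_{j+1}\in\mathcal F_{j+1}$ and $T_j\in\mathcal F_j$ both offer $(c_j,c_n)$. Also $T_j\in\mathcal F_{j+1}$, so $\mathcal F_j\subseteq\mathcal F_{j+1}$. Set
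$$\Theta_\omega=\{c_0\}\cup\{c_{j+1}:X(U_j)<X(U_{j+1})\}.$$
With probability at least $1-\varepsilon$, (3) holds in all $2n+1$ uses. Fix such a seed.

If $c_j^-=c_k$, the definition of $\Theta_\omega$ gives
$$X(U_j)\le X(U_{j-1})\le\dots\le X(U_k)\le c_k.$$
This is the first inequality of (2).

For the second, suppose $c_{k+1}\in\Theta_\omega$. Both $U_k$ and $T_k$ belong to $\mathcal F_{k+1}$. The former secures $c_k$ and the latter secures $c_{k+1}$. By (3),
$$X(V_k)\le X(U_k)<X(U_{k+1})\le X(T_k).$$
If the rule selected $V_k$ at the root of $T_k$, we would have $X(T_k)\le X(V_k)$. So it selects only the leaf $c_{k+1}$. Every tree in $\mathcal F_k$ therefore has $Y\le c_{k+1}$, and this includes $U_j$ for all $j\le k$. If no threshold exceeds $c_j$, the required bound is $Y(U_j)\le c_n$, which is trivial. ∎

By lemma 2, the threshold rule $\tau_\Theta$ satisfies the reverse of both inequalities (2) on every tree with outcomes in $C$ that offers $(c_j,c_n)$. In this sense theorem 1 is exact.

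## 4 PRICE OF A NEHRING-PUPPE PREFERENCE

**Theorem 2** *For every criterion $\gamma$,*
$$P(\gamma)=\max_{0\le s\le t\le1}\ \min_{s\le a\le t}\ [\gamma(a,t)-\gamma(s,a)].\tag{4}$$
*For every $\varepsilon>0$, folding back with some sequentially consistent operator, not necessarily continuous, loses at most $P(\gamma)+\varepsilon$ on every tree.*

**Proof:** Denote the right-hand side by $G$. The extrema exist by continuity.

($\ge$) Fix a rule and $s<t$. Apply theorem 1 to the grid that divides $[s,t]$ into $n$ equal parts. Let $a$ be the greatest grid point with $a^-=s$. Then $a\le a^+\le a+1/n$. By lemma 1, the worst-case loss is at least $\gamma(a,t)-\gamma(s,a^+)$. Let $n\to\infty$ and use uniform continuity. Since $s$ and $t$ were arbitrary, the worst-case loss is at least $G$.

($\le$) Let $\delta_n$ be the greatest change in $\gamma$ when each argument moves by at most $1/n$. Start with the block of all grid points $\{0,1/n,\dots,1\}$. In a block $B$ with ends $s_B\le t_B$, choose a *pivot* $w\in B$ minimizing $\gamma(w,t_B)-\gamma(s_B,w)$. Then
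$$\gamma(w,t_B)-\gamma(s_B,w)\le G+2\delta_n.\tag{5}$$
Remove $w$ and repeat on the nonempty blocks to its left and right.

Suppose an interval $J$ contains a grid point. Descend through the blocks that contain all its grid points until the pivot lies in $J$. Call this pivot $w(J)$. Any subinterval of $J$ that contains $w(J)$ has the same pivot.

The *hull* of a set $A$ is $[\min A,\max A]$. Let $\mathcal E(A)$ be the pivot of this hull, or $\min A$ if the hull contains no grid point.

Consider sets $A_1,\dots,A_k$ whose union has hull $J$ with pivot $w$. Either some $A_i$ has $w$ in its hull, and then $\mathcal E(A_i)=w$, or some $A_i$ lie entirely below $w$ and others entirely above it. In both cases,
$$\min_i\mathcal E(A_i)\le w\le\max_i\mathcal E(A_i).\tag{6}$$
All the values $\mathcal E(A_i)$ lie in $J$, so both sides of (1) equal $w$. If $J$ has no grid point, both sides equal $\min J$. Thus $\mathcal E$ satisfies (1).

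For monotonicity, suppose $x\le x'$, $y\le y'$ and $\mathcal E(x,y)>\mathcal E(x',y')$. The interval $[x,y']$ must contain a grid point, since otherwise the two values are $x$ and $x'$. By (6), its pivot satisfies
$$x\le x'\le\mathcal E(x',y')\le w\le\mathcal E(x,y)\le y\le y'.$$
Then both values equal $w$, a contradiction.

Folding back with $\mathcal E$ therefore gives a plan whose range $(x,y)$ satisfies $\mathcal E(x,y)\ge\mathcal E(m,M)$ for the range $(m,M)$ of any other plan. Let $J$ be the hull of $\{x,y,m,M\}$. If $J$ has no grid point, then $\gamma(m,M)-\gamma(x,y)\le1/n$. Otherwise let $w=w(J)$ be the pivot of block $B$. Then $J\subseteq[s_B-1/n,\,t_B+1/n]$, and (6) gives $m\le w\le y$. By (5),
$$\gamma(m,M)-\gamma(x,y)\le\gamma(w,\max J)-\gamma(\min J,w)\le G+4\delta_n.$$
Let $n\to\infty$. ∎

For a large class of criteria, one of Giang's own operators attains the bound.

**Corollary 1** *If the criterion $\gamma$ is 1-Lipschitz in each argument, then*
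$$P(\gamma)=\min_{0\le a\le1}[\gamma(a,1)-\gamma(0,a)],$$
*and folding back with $\mathrm{med}_a$ at a minimizing $a$ is optimal among all rules. In particular, Hurwicz's criterion has price $\min(\alpha,\beta)$, attained by maximin or maximax.*

**Proof:** The lower bound is the term $s=0$, $t=1$ of (4). For the upper bound, suppose $\mathrm{med}_a(x,y)\ge\mathrm{med}_a(m,M)$ and consider the difference $\gamma(m,M)-\gamma(x,y)$.

- If $m>a$, then $x\ge m$. The difference is at most $\gamma(m,1)-m\le\gamma(a,1)-a$.
- If $y<a$, then $M\le y$. The difference is at most $y-\gamma(0,y)\le a-\gamma(0,a)$.
- Otherwise $m\le a\le y$. The difference is at most $\gamma(a,1)-\gamma(0,a)$.

Since $\gamma(0,a)\le a\le\gamma(a,1)$, the last bound covers all three cases. For Hurwicz's criterion it equals $\alpha a+\beta(1-a)$. ∎

Without the Lipschitz condition, the outer maximum in (4) is needed. For $\gamma(x,y)=\sqrt{xy}$, the interval $[0,1]$ contributes zero, while the price is $\frac14$ and comes from $[\frac14,1]$.

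**Corollary 2** *For a criterion $\gamma$, let $\Delta=\min_a\|\gamma-\mathrm{med}_a\|_\infty$. Then $\Delta/2\le P(\gamma)\le2\Delta$. In particular, the price is zero iff $\gamma$ is one of Giang's medians.*

**Proof:** Folding back with the nearest median loses at most $2\Delta$. For the other inequality, write $P=P(\gamma)$ and $a_0=\gamma(0,1)$.

I claim that $\gamma(x,1)\le x+2P$ for $x\ge a_0$. This is trivial if $x+P>1$. Otherwise continuity gives $s$ with $\gamma(s,1)=x+P$, and (4) gives $a\in[s,1]$ with $\gamma(a,1)-\gamma(s,a)\le P$. Then
$$a\ge\gamma(s,a)\ge\gamma(a,1)-P\ge\gamma(s,1)-P=x,$$
so $\gamma(x,1)\le\gamma(a,1)\le\gamma(s,a)+P\le x+2P$.

Formula (4) is unchanged when $\gamma(x,y)$ is replaced by $1-\gamma(1-y,1-x)$. The same argument therefore gives $\gamma(0,y)\ge y-2P$ for $y\le a_0$.

By monotonicity, $\gamma(x,y)$ lies in $[x,x+2P]$ if $x\ge a_0$, in $[y-2P,y]$ if $y\le a_0$, and in $[a_0-2P,a_0+2P]$ otherwise. Hence $\Delta\le2P$. ∎

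## 5 HURWICZ'S CRITERION WITH A BOUNDED HORIZON

From now on, $\gamma(x,y)=\alpha x+\beta y$ with $\alpha,\beta>0$, $\alpha+\beta=1$ and $q=\alpha/\beta$. Let $P_d$ be the price when the supremum in definition 3 is restricted to trees of height at most $d$.

**Theorem 3** *For Hurwicz's criterion and every $d\ge1$,*
$$P_d=\beta\left(1-\frac1{1+q+\dots+q^d}\right).\tag{7}$$
*A deterministic rule attains this value.*

Theorem 1 gives no control over height, so a different argument is needed. Like theorem 1, it uses only the order of the outcomes.

**Lemma 3** *For any rule and any outcomes $c_0<\dots<c_{d+1}$, there are $k\in\{0,\dots,d\}$ and a tree of height at most $d$ that offers $(c_k,c_{d+1})$ and has $X=c_0$ and $Y\le c_{k+1}$.*

**Proof:** (lemma) Use only trees with the given outcomes. For $0\le h,j\le d$, let $L_h(j)$ be the least $k\in\{0,\dots,d\}$ such that some tree of height at most $h$ offers $(c_j,c_{d+1})$ and has $Y\le c_{k+1}$. The leaf $c_{d+1}$ shows that such a $k$ exists. Clearly $L_h(j)$ is nondecreasing in $j$ and nonincreasing in $h$.

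Call a tree an $(h,j,k)$-*trap* if it has height at most $h$, secures $c_j$, and has $X=c_0$ and $Y\le c_{k+1}$. The leaf $c_0$ is an $(h,0,k)$-trap for all $h$ and $k$. Suppose an $(h,j,k)$-trap exists and $L_h(j)\le k$. Two things follow.

(a) *Some $(h,j,k)$-trap $S$ offers $(c_j,c_{d+1})$.* Join the given trap and a tree witnessing $L_h(j)$ at a nature node.

(b) *If $h<d$ and $i=L_{h+1}(j)$, an $(h+1,i,k)$-trap exists.* For $i=0$, use the leaf $c_0$. Otherwise consider $\mathsf D(S,c_i)$. It offers $(c_j,c_{d+1})$, so minimality of $i$ forces $Y>c_i$. The rule therefore selects $S$, and $X=c_0$. The tree secures $c_i$. It has $Y\le c_{k+1}$ because $i\le L_h(j)\le k$.

For each starting height $u\in\{0,\dots,d\}$, define
$$z^u_u=0,\qquad z^u_{h+1}=\max\{z^u_h,\ L_{h+1}(z^u_h)\}\quad(u\le h<d).$$
Put $Z_u=z^u_d$ and $Z_{-1}=d$. For $1\le u\le h\le d$, induction on $h$ and monotonicity of $L$ give $z^u_h\le z^{u-1}_{h-1}$. Consequently,
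$$L_h(z^u_h)\le L_h(z^{u-1}_{h-1})\le z^{u-1}_h\le Z_{u-1}.$$
The bound $L_h(z^u_h)\le Z_{u-1}$ also holds, trivially, for $u=0$.

An $(h,j,k)$-trap is also an $(h+1,j,k)$-trap. So (b) and induction give an $(h,z^u_h,Z_{u-1})$-trap for every $h$ from $u$ to $d$. By (a), some $(d,Z_u,Z_{u-1})$-trap offers $(c_{Z_u},c_{d+1})$.

The $d+2$ integers $Z_d,Z_{d-1},\dots,Z_{-1}$ lie in $\{0,\dots,d\}$, so they cannot be strictly increasing. Choose $u$ with $Z_{u-1}\le Z_u$ and take $k=Z_u$. ∎

**Proof:** (theorem) Put $c=1/(1+q+\dots+q^d)$ and $r=\beta(1-c)$, the value in (7). Let $f(x)=c+qx$, and write $f^h$ for its iterates. Then $f^{d+1}(0)=1$ and
$$\alpha x+\beta(1-f(x))=r\quad\text{for all }x.\tag{8}$$
Also $f(x)>x$ on $[0,1]$. This is clear for $q\ge1$, and for $q<1$ the fixed point of $f$ is $1/(1-q^{d+1})>1$. Hence $f^h(x)$ increases with $h$ for $x\in[0,1]$.

($\ge$) Apply lemma 3 with $c_k=f^k(0)$. By lemma 1 and (8), the worst-case loss is at least $\alpha c_k+\beta(1-c_{k+1})=r$.

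($\le$) By (8), a deterministic rule that achieves $Y\ge f(m)$ loses at most $r$ against any plan with least outcome $m$. Let $\mathrm{sec}(T)$ be the greatest outcome that $T$ secures, and $\mathrm{top}(T)$ its greatest outcome. At a decision node $T$, let $A$ be a child with $\mathrm{sec}(A)=\mathrm{sec}(T)$. The rule is defined recursively and depends on $q$.

*Case $q\ge1$.* Let $B$ be a child of greatest $Y$. Take $B$ if $Y(B)\ge f(\mathrm{sec}(T))$, and take $A$ otherwise. I claim that every tree of height at most $h$ satisfies

(i) $X(T)=\mathrm{sec}(T)$ or $Y(T)\ge f(\mathrm{sec}(T))$;

(ii) $f^h(Y(T))\ge\mathrm{top}(T)$.

Both hold at leaves. At a nature node, (ii) is inherited from a child containing the greatest outcome. For (i), either all children satisfy the first alternative or one satisfies the second. The parent then satisfies the same alternative.

At a decision node, (i) is immediate. Induction gives $f^{h-1}(Y(B))\ge\mathrm{top}(T)$, which proves (ii) if $B$ is taken. If $A$ is taken, (i) gives $Y(A)\ge\mathrm{sec}(T)$. Hence $f(Y(A))>Y(B)$, and (ii) follows again.

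Now let $h=d$. The second alternative of (i) bounds the loss by $r$. Under the first, the loss is at most $\beta(\mathrm{top}(T)-Y)$. If $Y\ge c$, this is at most $r$. If $Y<c$, use (ii) and the fact that $f^d(x)-x$ is nondecreasing:
$$\mathrm{top}(T)-Y\le f^d(Y)-Y\le f^d(c)-c=1-c.$$

*Case $q<1$.* Let $v(T)$ be the maximum of $\min(M,f(m))$ over the ranges $(m,M)$ of plans of $T$. Then $\mathrm{sec}(T)\le v(T)\le f(\mathrm{sec}(T))$. Take $A$ if $Y(A)\ge v(T)$. Otherwise take a child $B$ with $v(B)=v(T)$. I claim that every tree of height at most $h$ satisfies

(iii) $Y(T)\ge v(T)$;

(iv) $f^h(X(T))\ge\mathrm{sec}(T)$.

Both hold at leaves. At a nature node, $v(T)$ is at most the greatest $v$ of a child, which gives (iii). Property (iv) is inherited from a child of least $X$.

At a decision node, (iii) is immediate, and so is (iv) when $A$ is taken. When $B$ is taken,
$$\mathrm{sec}(T)\le v(A)\le Y(A)<v(B)\le f(\mathrm{sec}(B))\le f^h(X(B)).$$

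Now let $h=d$ and compare with a plan of range $(m,M)$. If $Y\ge f(m)$, the loss is at most $r$. Otherwise (iii) gives $Y\ge M$. Since $f^d(x)-x$ is now decreasing, (iv) bounds the loss by
$$\alpha(f^d(X)-X)\le\alpha f^d(0)=r.$$
The last equality is (8) at $x=f^d(0)$. ∎

Thus $P_1=\alpha\beta$, and $P_d$ increases to $\min(\alpha,\beta)$. The gap closes exponentially fast when $\alpha\ne\frac12$. When $\alpha=\frac12$, it equals $1/(2d+2)$.

## 6 HURWICZ'S CRITERION WITH COORDINATION BETWEEN NODES

Heights are again unrestricted. I consider two ways of letting the nodes coordinate.

The upper bounds use the maximin rule and the rules $\tau_{\{0,\theta\}}$ on $[0,1]$, where $\theta=0$ gives maximax. Let $m$ be the least outcome of an optimal plan. Maximin achieves $Y\ge X\ge m$, so it loses at most $\beta(1-m)$. By lemma 2,
$$\ell(\tau_{\{0,\theta\}},T)\le\begin{cases}\alpha(m-\theta)&\text{if }\theta\le m,\\ \alpha m+\beta(1-\theta)&\text{if }\theta>m.\end{cases}\tag{9}$$

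The first form of coordination is a shared seed, which carries no information about the tree. Let $P^{\rm seed}$ be the infimum of $\sup_T\mathbb E_\omega\,\ell(\sigma_\omega,T)$ over all seeded rules.

**Theorem 4** *For Hurwicz's criterion,*
$$P^{\rm seed}=\begin{cases}\alpha\beta&\text{if }\alpha\ge\frac12,\\[4pt] \alpha\beta\,\dfrac{\beta-\alpha-\alpha\ln(\beta/\alpha)}{(\beta-\alpha)^2}&\text{if }\alpha<\frac12.\end{cases}\tag{10}$$

**Proof:** Denote the right-hand side by $v$, and put $\lambda(x)=\alpha x+\beta(1-x)$. For $\alpha<\frac12$, direct integration gives
$$v=\alpha\beta\int_0^1\frac{1-x}{\lambda(x)}\,dx.$$

($\le$) If $\alpha\ge\frac12$, use maximin with probability $\alpha$ and maximax with probability $\beta$. The expected loss is at most $\alpha\beta(1-m)+\beta\alpha m=\alpha\beta$.

If $\alpha<\frac12$, use $\tau_{\{0,\theta\}}$, where $\theta$ has density $g=\alpha/\lambda\le1$ on $(0,1]$ and the remaining mass is at $0$. By (9), the expected loss is at most
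$$\alpha m-\alpha\int_0^m\theta g(\theta)\,d\theta+\beta\int_m^1(1-\theta)g(\theta)\,d\theta.$$
The derivative in $m$ is $\alpha-\lambda(m)g(m)=0$, and the value at $m=0$ is $v$.

($\ge$) It suffices to find a continuous distribution function $F$ on $[0,1]$ such that every partition of $[0,1)$ into finitely many intervals $[a,b)$ satisfies
$$I:=\sum_{[a,b)}\int_a^b[\alpha(m-a)+\beta(1-b)]\,dF(m)\ge v.\tag{11}$$
To see this, apply theorem 1 with $c_j=j/n$. Losses are nonnegative. So by lemma 1 and Fatou's lemma, for each $j$ the worst-case expected loss is at least
$$\mathbb E_\omega\Big[\mathbf 1_{(2)\text{ holds}}\,\big(\alpha(c_j-c_j^-)+\beta(1-c_j^+)\big)\Big].$$
Average over $j=\lfloor nm\rfloor$ with $m$ distributed as $F$, and apply (11) to the partition cut by $\Theta_\omega$. For large $n$ this gives the lower bound $(1-\varepsilon)(v-1/n)$. Then let $n\to\infty$ and $\varepsilon\to0$.

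If $\alpha\ge\frac12$, take $F(m)=m^p$ with $p=\beta/\alpha\le1$. Its mean is $\beta$. The integrand of (11) equals $\beta(1-m)+(m-\alpha a-\beta b)$. The first term contributes $\alpha\beta$ in total. For the second,
$$\int_a^b(m-\alpha a-\beta b)\,dF=\beta a^p(b-a)-\alpha a(b^p-a^p).$$
This vanishes at $a=0$. For $a>0$ it is nonnegative, because concavity gives $b^p-a^p\le pa^{p-1}(b-a)$.

If $\alpha<\frac12$, take $F(m)=\alpha m/\lambda(m)$. Then $\alpha\int m\,dF=\alpha\int_0^1(1-F)\,dm=v$, so
$$I-v=\sum_{[a,b)}(F(b)-F(a))\,[\beta(1-b)-\alpha a].$$
Put $\Psi(m)=\alpha\beta m(1-m)/\lambda(m)$. Using $F(b)-F(a)=\alpha\beta(b-a)/(\lambda(a)\lambda(b))$, one finds
$$\Psi(b)-\Psi(a)=(F(b)-F(a))\,[\beta(1-a)(1-b)-\alpha ab].$$
The former bracket exceeds the latter by $(\beta-\alpha)a(1-b)\ge0$. Hence $I-v\ge\Psi(1)-\Psi(0)=0$. ∎

The second form of coordination is limited commitment. The agent is built with $K$ rules. It inspects the whole tree and then chooses which one to run. The price is
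$$P^{(K)}=\inf_{\sigma_1,\dots,\sigma_K}\ \sup_T\ \min_i\ell(\sigma_i,T).$$

**Theorem 5** *For Hurwicz's criterion and every $K\ge1$,*
$$P^{(K)}=\left(\frac{K-1}{\alpha}+\frac1{\min(\alpha,\beta)}\right)^{-1}.\tag{12}$$

**Proof:** Denote the right-hand side by $r$.

($\le$) By (9), the rule $\tau_{\{0,\theta\}}$ loses at most $r$ when $\theta\le m\le\theta+r/\alpha$. If $\alpha\le\beta$, then $r/\alpha=1/K$, and the thresholds $\theta=i/K$ for $0\le i<K$ cover every $m$.

If $\alpha>\beta$, the thresholds $\theta=ir/\alpha$ for $0\le i<K-1$ cover every $m<(K-1)r/\alpha=1-r/\beta$. Maximin covers the remaining values.

($\ge$) Suppose $K$ rules guarantee loss at most $\rho$. Apply theorem 1 with a seed uniform on these rules, $\varepsilon<1/K$ and $c_j=j/n$. Then (2) holds for every rule $i$, with a threshold set $\Theta_i$. By lemma 1, each grid point $m$ satisfies
$$\alpha(m-m^-)+\beta(1-m^+)\le\rho$$
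for at least one $\Theta_i$.

Each $\Theta_i$ divides the grid into *cells*, the maximal runs on which $m^-$ is constant. If $m$ lies in a cell with ends $b\le e$, then $m^-=b$ and $m^+\le e+1/n$. Put $\rho'=\rho+1/n$, and say that this cell *covers* $m$ if
$$\alpha(m-b)+\beta(1-e)\le\rho'.$$
Every grid point is covered by a cell of some rule.

For rule $i$, let $C_i$ be the lowest cell whose right end $e_i$ satisfies $\beta(1-e_i)\le\rho'$. It exists because the top cell ends at $1$. Lower cells cover nothing, and $C_i$ covers at most $1+n(\rho'-\beta(1-e_i))/\alpha$ points.

Let $e=\min_ie_i$. The $ne+1$ grid points of $[0,e]$ can be covered only by $C_1,\dots,C_K$. Counting them gives
$$\alpha e+\beta(1-e)\le K\rho'+\frac{\alpha(K-1)}n.$$
The left side equals $\alpha-(\alpha-\beta)(1-e)$. It is at least $\alpha$ if $\alpha\le\beta$, and at least $\alpha-(\alpha-\beta)\rho'/\beta$ if $\alpha>\beta$. In both cases, letting $n\to\infty$ gives $\rho\ge r$. ∎

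At $\alpha=\frac12$, theorems 4 and 5 give the same guarantee, $\frac14$, for one fair coin shared by all nodes and for one bit chosen after seeing the tree.

## 7 DISCUSSION

The closest earlier result is Giang's characterization [6], which he later combined with probabilistic uncertainty [7]. Medians of this kind already appear in Fung and Fu's work on aggregation [5]. The link between binary trees and monotone, associative, symmetric, idempotent operations on a chain is studied by Devillet and Teheux [2]. The operator in the proof of theorem 2 is of that known type. What is added here is the choice of pivots and the proof that no consequentialist rule can do better.

Hammond [8] and Huntley and Troffaes [9] characterize the choice functions whose solutions agree exactly between a tree and its subtrees. Definition 3 imposes a form of what the latter call subtree perfectness. It does not require trees with the same set of acts to be solved alike, which is part of Hammond's stronger notion of consequentialism. Their results decide whether exact agreement is possible, while (4) measures the loss when it is not.

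For Hurwicz's criterion, the literature offers several responses to inconsistency. Jaffray and Jeleva [10] adopt McClennen's resolute choice [12], in which the plan preferred at the root is enforced. Dubois, Fargier, Guillaume and Thierry [3] examine resolute choice and veto processes in trees under complete ignorance. Fargier and Guillaume [4] replace the criterion by qualitative ones that admit dynamic programming. Corollary 1 bounds the Hurwicz performance of any such procedure whose choices depend only on the remaining subtree. Theorem 5 measures the steps between those procedures and fully resolute choice.

The idea of measuring time inconsistency by a worst-case comparison with the optimal plan is used by Kleinberg and Oren [11] for agents with present bias. The averaging over trees in theorem 4 is the usual device for lower bounds against randomized algorithms. I know of no earlier version of theorem 1 or of formulas (4), (7), (10) and (12).

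Three limits of the results should be noted. First, the trees in the lower bounds depend on the rule, and I give no bound on their number of nodes. Lemma 3 bounds only the height and the number of distinct outcomes. Second, a lottery over plans is scored by the expected value of $\gamma$. Averaging outcomes within each state before applying $\gamma$ would allow hedging and is a different model. The statements about deterministic rules do not depend on this choice. Third, theorems 3 to 5 are proved for Hurwicz's criterion only, and each treats one resource at a time.

## 8 CONCLUSION

In this paper, I ask how far Giang's restriction on folding back can be escaped by accepting an approximately optimal plan and allowing arbitrary computation on the remaining subtree. Under vacuous belief, every such rule can be forced to behave no better than a threshold rule. As a result, every continuous monotone criterion has an explicit price, and folding back a single number approaches it. For criteria that are 1-Lipschitz in each argument, one of Giang's medians is optimal. For Hurwicz's criterion, a bounded horizon, a shared seed and limited commitment each lower the price, by amounts that are determined exactly.
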